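# Dual Optimistic Ascent (PI Control) Converges Globally, Even Where Augmented Lagrangian Descent–Ascent Fails

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural networks are often trained under constraints by descending on the Lagrangian while dual optimistic ascent (PI control) updates the multipliers. Ramirez and Lacoste-Julien proved local convergence of this scheme by relating it to the Augmented Lagrangian method, and left its global convergence on non-convex problems open. We prove global guarantees for non-convex, non-smooth objectives and constraints, observed through one minibatch per step, with momentum SGD or a capped form of Adam as the primal optimizer. For inequality constraints satisfying a Mangasarian–Fromovitz-type condition, the scheme reaches a $(\delta,\varepsilon)$-Goldstein KKT point in $O(\delta^{-1}\varepsilon^{-3})$ steps. This matches the lower bound for problems without constraints. Bounds on the multipliers are proved, not assumed or enforced, and with high probability no iterate overshoots the constraints appreciably. We also treat equality constraints and the unmodified deterministic algorithm. Finally, we give a two-dimensional problem that PI control solves and on which sampled descent–ascent on the Augmented Lagrangian fails for every penalty, step-size, momentum and horizon.

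## 1 Introduction

Requirements such as fairness, sparsity and safety can be imposed on a neural network by training it under constraints. The usual method alternates one optimizer step on the Lagrangian with one update of the multipliers. Plain gradient ascent on the multipliers tends to oscillate (Platt & Barr, 1987). Practitioners therefore add a term proportional to the latest change in the constraints, which gives *PI control*, or *dual optimistic ascent* (Stooke et al., 2020; Sohrabi et al., 2024).

Ramirez & Lacoste-Julien (2025) explained the local behavior of this scheme. With equality constraints, it has the same primal iterates as gradient descent–ascent on the Augmented Lagrangian (AL-GDA). With inequality constraints, the two methods have the same locally stable points under strict complementarity. Their analysis uses exact, twice differentiable functions, and their only global guarantee is for convex objectives with affine equality constraints.

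This leaves two questions. ① Does PI control converge when it starts far from a solution, on the non-convex, non-smooth, sampled problems for which it is used? ② Does it offer anything beyond AL-GDA?

We answer both affirmatively. For Lipschitz problems with sampled inequality constraints, PI control attains the optimal rate of unconstrained training (Theorem 1). Theorem 2 adds equality constraints, and Theorem 3 covers the exact recursion studied by Ramirez and Lacoste-Julien. In §4 we bound the violation of every iterate (Theorem 4) and separate PI control from AL-GDA (Theorem 5).

**Scope.** "Global" means that the initial point need not be near a solution. The guarantees concern approximate KKT points. In the sampled, non-smooth setting, we evaluate both terms of the optimistic difference on the same minibatch, and we take the gradient at a random point of the last step. The paper contains no experiments.

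## 2 Background

### 2.1 Constrained Optimization

Let $f:\mathbb R^d\to\mathbb R$, $g:\mathbb R^d\to\mathbb R^m$ and $h:\mathbb R^d\to\mathbb R^n$ be locally Lipschitz. We consider

$$\min_x f(x)\quad\text{subject to}\quad g(x)\le 0,\quad h(x)=0 .$$

Write $c=(g,h)$, let $K=\mathbb R^m_+\times\mathbb R^n$, and let $\Pi$ be the projection onto $K$. For $\lambda\in K$, define the Lagrangian, the violation and the complementarity gap:

$$\mathcal L(x,\lambda)=f(x)+\lambda^\top c(x),\qquad V(x)=\|\Pi c(x)\|,\qquad S(x,\lambda)=\sum_{i\le m}\lambda_i|g_i(x)| .$$

**Definitions.** Let $\partial$ be the Clarke subdifferential and $\mathbb B(x,\delta)$ the closed ball. Finite-time guarantees for Lipschitz functions use the Goldstein subdifferential $\partial_\delta f(x)=\operatorname{conv}\bigcup_{w\in\mathbb B(x,\delta)}\partial f(w)$ (Goldstein, 1977; Zhang et al., 2020). For inequality constraints we use the residual

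$$R_\delta(x,\lambda)=\operatorname{dist}\Big(0,\ \partial_\delta f(x)+\sum_i\lambda_i\partial_\delta g_i(x)\Big)+V(x)+\sum_i\lambda_i\min_{w\in\mathbb B(x,\delta)}|g_i(w)| .$$

This is a version of the Goldstein KKT conditions of Grimmer & Jia (2023) that allows a small violation. For general constraints we use the more demanding residual

$$R^{\mathcal L}_\delta(x,\lambda)=\operatorname{dist}\big(0,\ \partial_\delta[\mathcal L(\cdot,\lambda)](x)\big)+V(x)+S(x,\lambda).$$

For smooth problems, $R^{\mathcal L}_0$ is the classical KKT residual.

**Assumptions.** Fix an initial point $x_0$ and constants $G\ge1$ and $\kappa,r\in(0,1]$. Put

$$V_0=V(x_0),\qquad X=\{x:V(x)\le V_0+r\},\qquad X^+=X+\mathbb B(0,r).$$

We do not assume that the iterates stay in $X$.

**Assumption 1 (Oracle).** We have $f(x_0)-\inf_Xf\le G$. There is a Borel selection $(\nabla f,\nabla c)$ of the Clarke Jacobian of $(f,c)$ for which the fundamental theorem of calculus holds along every segment in $X^+$. A random sample (a minibatch) supplies jointly measurable maps $\hat c,\nabla\hat f,\nabla\hat c$ whose means on $X^+$ are $c,\nabla f,\nabla c$. For $x,y\in X^+$,

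$$\mathbb E\|\nabla\hat f(x)\|^2\le G^2,\quad \mathbb E\|\hat c(x)\|^2\le G^2,\quad \|\nabla\hat c(x)\|_{\rm op}\le G,\quad \|\hat c(x)-\hat c(y)\|\le G\|x-y\| .$$

The condition on segments holds for differentiable functions and for semialgebraic ones (Bolte & Pauwels, 2021). Appendix A.2 covers general Lipschitz functions and automatic differentiation.

**Assumption 2 (Regularity).** There is a Borel map $u(x,e)$, defined for $x\in X$ and unit vectors $e\in K$, with $\|u(x,e)\|\le G$ and

$$e^\top\big(c(w)+\nabla c(w)\,u(x,e)\big)\le-\kappa\qquad\text{for all }w\in\mathbb B(x,r).$$

If $u$ does not depend on $e$, we call it a *common direction*.

For inequality constraints, a common direction is a strictly feasible point of the linearized constraints. When $V$ has compact sublevel sets and $x_0$ is feasible, Assumption 2 follows from the Mangasarian–Fromovitz constraint qualification (MFCQ). Appendix A.1 proves this and lists cases in which $x_0$ may be infeasible.

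### 2.2 Dual Optimistic Ascent

Ramirez & Lacoste-Julien (2025) study the recursion

$$\lambda_{t+1}=\Pi\big[\lambda_t+\eta_{\rm dual}\,c(x_t)+\omega\,(c(x_t)-c(x_{t-1}))\big],\qquad x_{t+1}=x_t-\eta_x\nabla_x\mathcal L(x_t,\lambda_{t+1}).\tag{PI}$$

We start from $x_{-1}=x_0$ and $\lambda_0=0$. In the sampled version, step $t$ draws a fresh minibatch and, independently, a point $w_t$ uniformly on the segment $[x_{t-1},x_t]$. With $p_0=0$, it sets

$$\begin{aligned}
\lambda_{t+1}&=\Pi\big[\lambda_t+\eta_{\rm dual}\,\hat c_t(x_t)+\omega\,(\hat c_t(x_t)-\hat c_t(x_{t-1}))\big],\\
v_t&=\nabla\hat f_t(w_t)+\nabla\hat c_t(w_t)^\top\lambda_{t+1},\\
p_{t+1}&=\beta p_t+(1-\beta)v_t,\qquad x_{t+1}=x_t-\eta_xD_{t+1}p_{t+1}.
\end{aligned}\tag{S-PI}$$

**Assumption 3 (Primal optimizer).** The symmetric matrix $D_t$ is determined by the draws before step $t$. For some $\nu>0$, we have $\nu I\preceq D_t\preceq I$ and $\beta D_{t+1}\preceq D_t$.

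The choice $D_t=I$ is heavy-ball SGD. Adam (Kingma & Ba, 2015), without bias correction and with a cap $\bar s$ on its denominator, corresponds to

$$s_{t+1}=\beta_2s_t+(1-\beta_2)v_t^{\odot2},\qquad D_t=\operatorname{diag}\frac{\epsilon_A}{\epsilon_A+\min\{\sqrt{s_t},\bar s\}} .$$

It satisfies Assumption 3 whenever $\beta_2\ge\beta^2$, since then $\sqrt{s_{t+1}}\ge\beta\sqrt{s_t}$.

**Literature gaps.** Without constraints, Cutkosky et al. (2023) obtained the rate $O(\delta^{-1}\varepsilon^{-3})$ and proved it optimal for $\varepsilon=O(\delta)$. Zhang & Cutkosky (2024) and Ahn & Cutkosky (2024) gave related results for momentum SGD and Adam. Buzaglo & Kornowski (2026) and Li et al. (2026) allow a known convex constraint set or regularizer.

The closest result for Lipschitz functional constraints is that of Grimmer & Jia (2023). Their double-loop method takes $\tilde O(\delta^{-1}\varepsilon^{-3})$ steps, and needs exact values, exact gradients and a feasible start. Xiao et al. (2024) give asymptotic guarantees for non-smooth Lagrangian methods with a different dual update. Kliachkin et al. (2025) point out the lack of guarantees for networks trained under sampled non-smooth inequality constraints.

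For smooth non-convex problems, specially designed methods attain $O(\varepsilon^{-3})$ in a single loop with exact oracles (Lu, 2022) and $O(\varepsilon^{-5})$ with sampled constraints (Li et al., 2024). Tang et al. (2026) report $O(\varepsilon^{-3})$ for a variance-reduced primal–dual method. Dual updates close to (PI) are well understood under convexity (Yu et al., 2017; Hamedani & Aybat, 2021; Boob et al., 2023). None of these works gives a global guarantee for (PI) applied directly to a non-convex problem.

We borrow several ideas. The random point $w_t$ is due to Zhang et al. (2020). Same-sample differences come from variance reduction and compositional optimization (Cutkosky & Orabona, 2019; Chen et al., 2021). Mechanical energies are standard in the analysis of momentum methods (see Mai & Johansson, 2020), and adding a cross term to an energy is the usual device of hypocoercivity (Villani, 2009).

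## 3 Dual Optimistic Ascent Converges Globally

Given $\varepsilon\in(0,\frac12]$ and $\delta>0$, all results in this section use

$$\eta_x=\eta_{\rm dual}=\delta\varepsilon,\qquad\omega=1/\varepsilon,\qquad\beta=1-\varepsilon^2,\qquad N=\lceil\delta^{-1}\varepsilon^{-3}\rceil .\tag{T}$$

Throughout, $C$ and $\delta_0\in(0,1]$ denote constants that depend only on $G,\kappa,r,\nu$. They have no further dependence on $d$, $m$ or $n$.

The vector $\bar\lambda_t$ is an average of the multipliers over a block of at most $\varepsilon^{-2}$ consecutive steps containing $t$. It is replaced by zero on an event of probability at most $C\varepsilon$. It serves only as a certificate and is defined in Appendix B.4.

### 3.1 Inequality Constraints

**Theorem 1 (Non-smooth, sampled inequality constraints).** *Let $n=0$, and let Assumptions 1–3 hold with a common direction. For every $\delta\le\delta_0$, the iterates of (S-PI) satisfy*

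$$\frac1N\sum_{t<N}\mathbb E\min\{1,R_\delta(x_t,\bar\lambda_t)\}\le C\varepsilon,\qquad\frac1N\sum_{t<N}\mathbb E\|\bar\lambda_t\|^2\le C .$$

*Proof.* See Appendix B.4.

Unconstrained problems are the special case $g\equiv-1$. By the lower bound of Cutkosky et al. (2023), no stochastic first-order method improves the order of $N$ when $\varepsilon=O(\delta)$.

The proof rests on a cancellation. The optimistic term changes $\|\lambda\|^2/2\omega$ by about $\lambda^\top(c(x_t)-c(x_{t-1}))$. In expectation, this is the kinetic energy that the constraint gradients remove from the momentum. Hence

$$\text{objective}+\frac{\|\lambda\|^2}{2\omega}+\text{kinetic energy}$$

is nearly a Lyapunov function, without any use of smoothness. The main difficulty is that the gradient noise and the integral term both supply energy at a rate that grows with $\|\lambda\|$. We control these terms by testing the momentum against an average of the directions in Assumption 2.

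### 3.2 General Problems with Equality Constraints

**Theorem 2 (General constraints).** *Let Assumptions 1–3 hold, and run (S-PI).*

*(i) If $\delta\le\delta_0\varepsilon^2$, the algorithm's own multipliers satisfy*

$$\frac1N\sum_{t<N}\mathbb E\min\{1,R^{\mathcal L}_\delta(x_t,\lambda_t)\}\le C\varepsilon .$$

*(ii) If $\nabla f$ and $\nabla c$ are $G$-Lipschitz on $X^+$ and $\delta=\delta_0\varepsilon$, then $N=O(\varepsilon^{-4})$ and*

$$\frac1N\sum_{t<N}\mathbb E\min\{1,R^{\mathcal L}_0(x_t,\bar\lambda_t)\}\le C\varepsilon .$$

*Proof.* See Appendix B.4.

Part (ii) needs smoothness of the mean functions only. Its exponent is the optimal one for unconstrained smooth problems (Arjevani et al., 2023).

### 3.3 The Unmodified Recursion

With smooth functions and exact oracles, neither momentum nor randomization is needed.

**Theorem 3 (Global convergence of (PI)).** *Let Assumptions 1 and 2 hold with a noiseless oracle, and let $\nabla f$ and $\nabla c$ be $G$-Lipschitz on $X^+$. Run (PI) with $\eta_x,\eta_{\rm dual},\omega,N$ as in (T) and $\delta=\delta_0$. Then $N=O(\varepsilon^{-3})$ and*

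$$\frac1N\sum_{t<N}\min\{1,R^{\mathcal L}_0(x_t,\lambda_t)\}\le C\varepsilon .$$

*Proof.* See Appendix B.5.

Unlike the local theory, this result needs no linear independence, strict complementarity or second-order sufficiency.

## 4 Implications and Discussion

### 4.1 Overshoot and Hyper-parameter Tuning

PI control is used mainly to keep the iterates from swinging out of the feasible set. The next result bounds such swings over the whole run.

**Theorem 4 (Violation of every iterate).** *In the setting of Theorem 1 or 2, for every $s\in(0,1]$,*

$$\mathbb P\Big(V(x_t)\le\Big(\frac{\omega}{\omega+\eta_{\rm dual}}\Big)^tV_0+s\ \text{ for all }t<N\Big)\ge1-\frac{C\varepsilon}{s^2}.$$

*Proof.* See Appendix B.3.

The two gains thus have separate roles. The ratio $\eta_{\rm dual}/\omega$ sets the guaranteed rate at which the initial violation decays, as the barrier parameter does in the safe gradient flow of Allibhoy & Cortés (2024). The size of $\omega$ controls how far the violation can exceed this curve. The tuning (T) contains no estimate of the optimal multipliers.

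### 4.2 Where Augmented Lagrangian Descent–Ascent Fails

We compare (S-PI) with two other sampled methods. Both use heavy-ball momentum $\beta\in[0,1)$, gradients at $x_t$, zero initial multipliers, and $0<\eta_{\rm dual}\le\omega$.

- **Sampled AL-GDA** is the method of Ramirez & Lacoste-Julien (2025) with penalty $\omega$ and sampled constraint values. It weights the constraint gradients by $\Pi[\lambda_t+\omega\hat c_t(x_t)]$. It then sets $\lambda_{t+1}=(1-\frac{\eta_{\rm dual}}\omega)\lambda_t+\frac{\eta_{\rm dual}}\omega\Pi[\lambda_t+\omega\hat c_{t+1}(x_{t+1})]$.
- **Stale PI** uses the dual update of (S-PI) with the stored value $\hat c_{t-1}(x_{t-1})$ in place of $\hat c_t(x_{t-1})$. The difference is zero at $t=0$.

Consider the following problem in the variable $x=(y,z)\in\mathbb R^2$, started at $x_0=(1,-1)$:

$$\min\ -\tfrac32y^2+\log\cosh z\quad\text{subject to}\quad\tanh z-2\le0,\quad y=0 .\tag{Ex}$$

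The oracle is exact, except that each sample adds $\pm4$, with equal probability, to the value of the inequality constraint. The origin is the only KKT point. Call a step $t$ *far* if $\|x_t\|>1/80$.

**Theorem 5 (Separation).** *There are absolute constants $c_0,C>0$ such that the following hold on (Ex).*

*(i) For (S-PI) with $D_t=I$, tuned as in Theorem 2(ii), the expected fraction of far steps among the first $N$ is at most $C\varepsilon$.*

*(ii) For sampled AL-GDA and for stale PI, this fraction is at least $c_0$, for every $\eta_x>0$, $0<\eta_{\rm dual}\le\omega$, $\beta\in[0,1)$ and $N\ge1$.*

*Proof.* See Appendix B.6.

A small penalty cannot offset the negative curvature in $y$. A large penalty passes the noise through the projection and biases $z$. Liu et al. (2026) identified this bias for a fixed penalty, and removed it on smooth convex problems with an auxiliary estimator. Theorem 5 shows that tuning alone cannot avoid both failures. In the optimistic form, one extra forward pass on the current minibatch suffices.

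### 4.3 Limits of the Analysis

Stationarity is guaranteed for a typical iterate, not for the last one, and it is a first-order property. The gain $\omega$ grows with the target accuracy, and we do not show that this growth is necessary. For an infeasible start, Assumption 2 is stronger than MFCQ on the feasible set. The lower bound quoted above does not cover the range of $\delta$ in Theorem 2(i).

## 5 Conclusion

Dual optimistic ascent converges globally on regular non-convex constrained problems, including non-smooth ones observed through minibatches. For inequality constraints it attains the optimal unconstrained rate. Its equivalence with AL-GDA describes the noiseless local picture, but under sampling, the optimistic form can succeed where AL-GDA fails for every tuning. Last-iterate stationarity under decreasing step-sizes is a natural next question.

## References

- Ahn, K., Cutkosky, A. (2024). Adam with model exponential moving average is effective for nonconvex optimization. NeurIPS.
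- Allibhoy, A., Cortés, J. (2024). Control-barrier-function-based design of gradient flows for constrained nonlinear programming. IEEE Trans. Automatic Control.
- Arjevani, Y., Carmon, Y., Duchi, J., Foster, D., Srebro, N., Woodworth, B. (2023). Lower bounds for non-convex stochastic optimization. Math. Programming.
- Bolte, J., Pauwels, E. (2021). Conservative set valued fields, automatic differentiation, stochastic gradient methods and deep learning. Math. Programming.
- Boob, D., Deng, Q., Lan, G. (2023). Stochastic first-order methods for convex and nonconvex functional constrained optimization. Math. Programming.
- Buzaglo, G., Kornowski, G. (2026). Optimal algorithms for nonsmooth nonconvex stochastic optimization with constraints. arXiv:2610.13787.
- Chen, T., Sun, Y., Yin, W. (2021). Solving stochastic compositional optimization is nearly as easy as solving stochastic optimization. IEEE Trans. Signal Processing.
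- Cutkosky, A., Mehta, H., Orabona, F. (2023). Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion. ICML.
- Cutkosky, A., Orabona, F. (2019). Momentum-based variance reduction in non-convex SGD. NeurIPS.
- Goldstein, A. (1977). Optimization of Lipschitz continuous functions. Math. Programming.
- Grimmer, B., Jia, Z. (2023). Goldstein stationarity in Lipschitz constrained optimization. arXiv:2310.03690.
- Hamedani, E. Y., Aybat, N. S. (2021). A primal-dual algorithm with line search for general convex-concave saddle point problems. SIAM J. Optimization.
- Kingma, D., Ba, J. (2015). Adam: A method for stochastic optimization. ICLR.
- Kliachkin, A., Lepšová, J., Bareilles, G., Mareček, J. (2025). Benchmarking stochastic approximation algorithms for fairness-constrained training of deep neural networks. arXiv:2507.04033.
- Li, M., Tsuchiya, T., Yamanishi, K. (2026). Composite online-to-nonconvex conversion with optimal oracle complexity. arXiv:2610.12328.
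- Li, Z., Chen, P.-Y., Liu, S., Lu, S., Xu, Y. (2024). Stochastic inexact augmented Lagrangian method for nonconvex expectation constrained optimization. Comput. Optim. Appl.
- Liu, K., Chen, M., Xiong, S., Xia, Y., Sun, Z. (2026). Equilibrium bias and convergence in augmented primal–dual dynamics with sampled constraints. arXiv:2609.13925.
- Lu, S. (2022). A single-loop gradient descent and perturbed ascent algorithm for nonconvex functional constrained optimization. ICML.
- Mai, V., Johansson, M. (2020). Convergence of a stochastic gradient method with momentum for non-smooth non-convex optimization. ICML.
- Platt, J., Barr, A. (1987). Constrained differential optimization. NeurIPS.
- Ramirez, J., Lacoste-Julien, S. (2025). Dual optimistic ascent (PI control) is the augmented Lagrangian method in disguise. arXiv:2509.22500.
- Sohrabi, M., Ramirez, J., Zhang, T., Lacoste-Julien, S., Gallego-Posada, J. (2024). On PI controllers for updating Lagrange multipliers in constrained optimization. ICML.
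- Stooke, A., Achiam, J., Abbeel, P. (2020). Responsive safety in reinforcement learning by PID Lagrangian methods. ICML.
- Tang, L., Wang, X., Zhang, L. (2026). Primal-dual Halpern-PAGE algorithm for constrained stochastic weakly convex optimization. arXiv:2606.25355.
- Villani, C. (2009). Hypocoercivity. Memoirs of the AMS.
- Xiao, N., Ding, K., Hu, X., Toh, K.-C. (2024). Developing Lagrangian-based methods for nonsmooth nonconvex optimization. arXiv:2404.09438.
- Yu, H., Neely, M., Wei, X. (2017). Online convex optimization with stochastic constraints. NeurIPS.
- Zhang, J., Lin, H., Jegelka, S., Sra, S., Jadbabaie, A. (2020). Complexity of finding stationary points of nonconvex nonsmooth functions. ICML.
- Zhang, Q., Cutkosky, A. (2024). Random scaling and momentum for non-smooth non-convex optimization. ICML.

# Appendix

## A Assumptions and Further Results

### A.1 Sufficient Conditions for Regularity

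**Proposition 1.** *Let $\{V\le R\}$ be compact for some $R>V_0$. Suppose that for every $x$ with $V(x)\le V_0$ and every unit $e\in K$, some $u$ satisfies $e^\top(c(x)+Ju)<0$ for all $J\in\partial c(x)$. Then Assumption 2 holds for some $G,\kappa,r$. If $u$ can be chosen independently of $e$, it holds with a common direction.*

*Proof.* The Clarke Jacobian is compact-valued and upper semicontinuous. Each inequality therefore persists, with the same $u$ and a positive margin, on a ball around $(x,e)$. Finitely many of the open balls of half the radius cover the compact set $\{V\le V_0\}\times\{e\in K:\|e\|=1\}$. For small $r$, they also cover $X\times\{e\in K:\|e\|=1\}$ and have radii larger than $r$. Let $u(x,e)$ be the vector attached to the first such ball containing $(x,e)$. For a common direction, use balls in $x$ alone. ∎

The pointwise hypothesis holds in each of the following cases. The first three give a common direction.

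1. We have $n=0$, $x_0$ is feasible, and MFCQ holds. That is, at each feasible $x$, some vector has negative inner product with all subgradients of all active constraints. Take a small multiple of that vector.
2. We have $n=0$, $g$ is convex, and $g(\hat x)<0$ for some $\hat x$. Take $u=\hat x-x$.
3. There is a single inequality constraint, with no Clarke critical point in $\{0\le g\le V_0\}$. Take $u=0$ where $g<0$, and a long descent direction elsewhere.
4. The point $x_0$ is feasible, and $0\notin e^\top\partial c(x)$ whenever $x$ is feasible, $e\in K$ is a unit vector and $e^\top c(x)=0$. This is the dual form of MFCQ and allows equalities. Take $-u$ to be the least-norm element of $e^\top\partial c(x)$.
5. All Clarke Jacobians of $c$ on $\{V\le V_0\}$ have full row rank. Take a large multiple of the vector in case 4.

### A.2 General Lipschitz Functions

Suppose $f$ and $c$ are $G$-Lipschitz, and the gradient oracle is unbiased only at almost every point, as with automatic differentiation of ReLU networks. Keep the bounds in Assumption 1, and require Assumption 2 for almost every $w$.

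Following Cutkosky et al. (2023, Prop. 2), add to each sample a uniform vector in $\mathbb B(0,\varrho)$, with $\varrho\le r/4G$, and shift all queries by it. This gives an oracle for the ball averages $f_\varrho,c_\varrho$. These functions are continuously differentiable and lie within $G\varrho$ of $f,c$.

The inequality in Assumption 2 is preserved by averaging, so both assumptions hold for $f_\varrho,c_\varrho$ with constants $(2G,\kappa,r/2)$. Moreover, $\partial_\delta f_\varrho\subseteq\partial_{\delta+\varrho}f$, and likewise for the constraints and the Lagrangian. Theorems 1 and 2(i) therefore hold for $f,c$ with radius $\delta+\varrho$ and an additional residual of at most $G\varrho(1+\|\lambda\|_1)$. The number of steps does not depend on $\varrho$, so $\varrho$ may be arbitrarily small.

## B Proofs

### B.1 Notation and the Constraint Violation

Let $\mathcal F_t$ be generated by the draws before step $t$, and let $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$. Then $x_t,\lambda_t,p_t,D_t$ are $\mathcal F_t$-measurable. Put

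$$\eta=\delta\varepsilon,\qquad a=\delta\varepsilon^2,\qquad\iota=\delta\varepsilon^3,\qquad q=\frac1{1+a}=\frac{\omega}{\omega+\eta_{\rm dual}},$$

so that $1\le\iota N\le2$. Write

$$c_t=c(x_t),\qquad S_t=S(x_t,\lambda_t),\qquad\Delta_t=x_t-x_{t-1}=-\eta D_tp_t,\qquad M_t=\|p_t\|/\varepsilon .$$

The dual update reads $\lambda_{t+1}=\Pi[\lambda_t+Y_t/\varepsilon]$, where

$$Y_t=(1+a)\hat c_t(x_t)-\hat c_t(x_{t-1}).$$

Let $Q_t=\|Y_t\|/a$, with $Q_{-1}=0$. Define the noise in $Y_t$ and its filtered version by

$$\zeta_t=Y_t-\big((1+a)c_t-c_{t-1}\big),\qquad Z_0=0,\qquad Z_{t+1}=q(Z_t+\zeta_t).$$

The energy is

$$H_t=\Big(f(x_{t-1})-\inf_Xf\Big)+\frac\varepsilon2\|\lambda_t\|^2+\frac{\eta}{2\varepsilon^2}\,p_t^\top D_tp_t .$$

Fix the constants

$$A=\frac{4G}\kappa,\qquad B=\frac{6G^2+30}\kappa,\qquad\gamma=\frac1{2(1+A)},\qquad\rho_0=\min\Big\{\frac r{4G},\frac\kappa{4G},\frac\gamma B\Big\}.$$

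For $\rho\in(0,\rho_0]$, define the stopping time

$$\sigma=\min\Big\{N,\ \inf\{t:\ H_t>\rho^2/(2\varepsilon)\ \text{ or }\ \|Z_t\|>\rho\}\Big\}.$$

For a process $F_t$, write $\mathsf{Av}[F]=\iota\,\mathbb E\sum_{t<\sigma}F_t$, so that $\mathsf{Av}[1]\le2$. The constants $C$ in B.1–B.3 do not depend on $\rho$.

**Lemma 1.** *Let*

$$b_t=\|\lambda_t\|+(1-q)\sum_{s<t}q^{t-s}\|\lambda_s\|+\frac{\|Z_t\|+G\|\Delta_t\|}{\varepsilon}.$$

*For $t<\sigma$, we have $x_t\in X$, $\varepsilon\|\lambda_t\|\le\rho$, $\|\Delta_t\|\le\rho$, and*

$$V(x_t)\le q^tV_0+\varepsilon b_t\le q^tV_0+4G\rho .\tag{1}$$

*Proof.* We use induction, starting from $x_{-1}\in X$. Suppose $t<\sigma$ and $x_s\in X$ for all $s<t$. For $s\le t$, the three terms of $H_s$ are nonnegative, and the last is at least $\|\Delta_s\|^2/(2\iota)$. Hence $\varepsilon\|\lambda_s\|\le\rho$ and $\|\Delta_s\|\le\rho\sqrt a\le\rho$. It follows that $x_t\in X^+$ and $\varepsilon b_t\le4G\rho\le r$.

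Write $\le_K$ for "$\le$ in the first $m$ coordinates and $=$ in the others". The dual update gives $Y_s\le_K\varepsilon(\lambda_{s+1}-\lambda_s)$. Equivalently,

$$c_s\le_Kq\big(c_{s-1}+\varepsilon(\lambda_{s+1}-\lambda_s)-\zeta_s\big).$$

Unrolling this inequality and summing by parts, with $\lambda_0=0$, gives

$$c_{t-1}\le_Kq^tc(x_0)+\varepsilon q\lambda_t-\varepsilon(1-q)\sum_{s<t}q^{t-s}\lambda_s-Z_t .$$

The function $\|\Pi(\cdot)\|$ is monotone for $\le_K$, sublinear, and bounded by $\|\cdot\|$. Applying it and using $V(x_t)\le V(x_{t-1})+G\|\Delta_t\|$ proves (1). In particular, $x_t\in X$. ∎

For $t<\sigma$, the segment $[x_{t-1},x_t]$ thus lies in $X^+$. Assumption 1 gives $\mathbb E_t\zeta_t=0$ and

$$\|\Delta_t\|\le aM_t,\qquad\mathbb E_tQ_t^2\le2G^2(1+M_t^2),\qquad\|\lambda_{t+1}-\lambda_t\|\le\eta Q_t .\tag{2}$$

We split the stochastic gradient as

$$v_t=\bar v_t+\varsigma_t+o_t,\qquad\bar v_t=\nabla f(w_t)+\nabla c(w_t)^\top\lambda_t,\qquad o_t=\nabla\hat c_t(w_t)^\top(\lambda_{t+1}-\lambda_t).\tag{3}$$

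Here $\varsigma_t$ has mean zero given $(\mathcal F_t,w_t)$. Also $\mathbb E_t\|\varsigma_t\|^2\le2G^2(1+\|\lambda_t\|^2)$ and $\|o_t\|\le G\eta Q_t$.

**Lemma 2.** *We have*

$$\mathsf{Av}[b^2]\le12\,\mathsf{Av}[\|\lambda\|^2]+C\delta\,\mathsf{Av}[1+M^2],\qquad\mathbb E\|Z_\sigma\|^2\le C\eta\,\mathsf{Av}[1+M^2].$$

*Proof.* For $t<\sigma$, we have $\mathbb E_t\|Z_{t+1}\|^2\le(1-\frac a2)\|Z_t\|^2+a^2\mathbb E_tQ_t^2$. Summing over $t<\sigma$ gives

$$\mathbb E\|Z_\sigma\|^2\le\eta\,\mathsf{Av}[Q^2],\qquad\mathsf{Av}[\|Z\|^2/\varepsilon^2]\le2\delta\,\mathsf{Av}[Q^2].$$

Let $b'_t$ be the sum of the first two terms of $b_t$. Young's convolution inequality gives $\sum_{t<\sigma}(b'_t)^2\le4\sum_{t<\sigma}\|\lambda_t\|^2$. Now use $b_t^2\le3(b'_t)^2+3\|Z_t\|^2/\varepsilon^2+3G^2\eta^2M_t^2$ together with (2). ∎

### B.2 The Energy and a Slowly Varying Direction

**Lemma 3.** *For $t<\sigma$,*

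$$\frac{\mathbb E_tH_{t+1}-H_t}{\iota}\le-\frac\nu2M_t^2+\frac{\lambda_t^\top c_t}\varepsilon+3G^2(1+\|\lambda_t\|^2)+C\delta(1+M_t^2).$$

*Proof.* Let $E_t^{\rm kin}$ be the last term of $H_t$. We use $D_{t+1}\preceq D_t/\beta$, $p_{t+1}=\beta p_t+\varepsilon^2v_t$ and $\beta\ge\frac12$ to obtain

$$E^{\rm kin}_{t+1}\le\beta E^{\rm kin}_t-\langle\Delta_t,v_t\rangle+\iota\|v_t\|^2\le E^{\rm kin}_t-\frac{\iota\nu}2M_t^2-\langle\Delta_t,v_t\rangle+\iota\|v_t\|^2 .$$

Projection onto a cone does not increase norms, so

$$\frac\varepsilon2\mathbb E_t\|\lambda_{t+1}\|^2\le\frac\varepsilon2\|\lambda_t\|^2+\lambda_t^\top(c_t-c_{t-1})+a\lambda_t^\top c_t+\frac{\iota\delta}2\mathbb E_tQ_t^2 .$$

Since $w_t$ is uniform on the last step,

$$\mathbb E_t\langle\Delta_t,\bar v_t+\varsigma_t\rangle=f(x_t)-f(x_{t-1})+\lambda_t^\top(c_t-c_{t-1}).$$

The increments of $f$ and $c$ therefore cancel in $\mathbb E_tH_{t+1}-H_t$. The remaining terms satisfy

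$$|\langle\Delta_t,o_t\rangle|\le\iota\delta GM_tQ_t,\qquad\mathbb E_t\|v_t\|^2\le3G^2\big(1+\|\lambda_t\|^2+\eta^2\mathbb E_tQ_t^2\big).$$

The claim follows from (2). ∎

The directions in Assumption 2 may jump from one iterate to the next. We remove the jumps by averaging along the trajectory with respect to arc length. Put $\chi=0$ if there is a common direction, and $\chi=1$ otherwise.

**Lemma 4.** *For $t<\sigma$, there are $\mathcal F_t$-measurable vectors $u_t$ with $\|u_t\|\le G$ such that*

$$\lambda_t^\top\big(c_t+\nabla c(w)u_t\big)\le1-\frac\kappa2\|\lambda_t\|\quad\text{for all }w\in[x_{t-1},x_t],\tag{4}$$

$$\|u_t-u_{t-1}\|\le C(aM_t+\chi\eta Q_{t-1})\quad\text{for }t\ge1 .\tag{5}$$

*Proof.* For nonzero $e\in K$, set $u(x,e)=u(x,e/\|e\|)$. Let $u(x,0)$ be the common direction if $\chi=0$, and $0$ otherwise. Let $e_t=\lambda_t/\max\{1,\|\lambda_t\|\}$, the projection of $\lambda_t$ onto the unit ball. Define an arc length by $\ell_0=0$ and

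$$\ell_t-\ell_{t-1}=\frac2r\|\Delta_t\|+\chi\,\frac{12G^2}\kappa\|e_t-e_{t-1}\| .$$

Let $s(\theta)$ be the least $s\ge0$ with $\ell_s\ge\theta$, and put

$$u_t=\int_{\ell_t-1}^{\ell_t}u(x_{s(\theta)},e_{s(\theta)})\,d\theta .$$

Then $\|u_t-u_{t-1}\|\le2G(\ell_t-\ell_{t-1})$, so (5) follows from (2).

Every index $s$ in this integral satisfies $s\le t$ and $\ell_t-\ell_s\le1$. Hence $\|w-x_s\|\le r/2+\rho\le r$ for $w\in[x_{t-1},x_t]$. The vector $k=c(w)+\nabla c(w)u(x_s,e_s)$ has norm at most $2G^2$.

If $\chi=0$, Assumption 2 gives $e_t^\top k\le-\kappa\|e_t\|$. If $\chi=1$, it gives $e_s^\top k\le-\kappa\|e_s\|$, and we have $\|e_t-e_s\|\le\kappa/(12G^2)$. In both cases,

$$e_t^\top k\le-\kappa\|e_t\|+\kappa/4 .$$

Multiplying by $\max\{1,\|\lambda_t\|\}$ gives $\lambda_t^\top k\le1-\frac{3\kappa}4\|\lambda_t\|$. Replacing $c(w)$ by $c_t$ costs at most $G\rho\|\lambda_t\|\le\frac\kappa4\|\lambda_t\|$. Integrating over $\theta$ proves (4). ∎

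### B.3 The Main Estimate

Let $\bar\delta=\delta$ if $\chi=0$, and $\bar\delta=\delta/\varepsilon$ if $\chi=1$.

**Proposition 2.** *There is $\delta_0\in(0,1]$ such that, whenever $\bar\delta\le\delta_0$,*

$$\mathsf{Av}\big[M^2+\|\lambda\|^2+Q^2+b^2+S/\varepsilon\big]\le C,\qquad\mathbb P(\sigma<N)\le C\varepsilon/\rho^2 .$$

*Proof.* **The cross term.** Define

$$\psi_t=\frac{Aq^t}{1+Aq^t},\qquad\varphi_t=\frac{\psi_t}\varepsilon+B\|\lambda_t\| .$$

The first part of $\varphi_t$ will absorb the initial violation, and the second will absorb the gradient noise. By Lemma 1 and $B\rho\le\gamma$,

$$\gamma\le1-\varepsilon\varphi_t\le1-\psi_t\qquad(t<\sigma).\tag{6}$$

Let $\Gamma_0=0$, $\Gamma_{t+1}=\eta\varphi_t\langle p_{t+1},u_t\rangle$ and $W_t=H_t+\Gamma_t$. Since $\eta p_{t+1}=\eta p_t+\iota(v_t-p_t)$,

$$\Gamma_{t+1}-\Gamma_t=\iota\varphi_t\langle v_t-p_t,u_t\rangle+\eta\langle p_t,\varphi_tu_t-\varphi_{t-1}u_{t-1}\rangle ,\tag{7}$$

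where the last term is zero at $t=0$.

We have $\varphi_t\le1/\varepsilon$ and $|\psi_t-\psi_{t-1}|\le a$. By (2), $|\varphi_t-\varphi_{t-1}|\le\eta(1+BQ_{t-1})$. With (5), the last term of (7) is at most

$$\frac{\iota M_t}{\varepsilon}\Big[\frac C\varepsilon(aM_t+\chi\eta Q_{t-1})+G\eta(1+BQ_{t-1})\Big]\le C\iota\bar\delta\,(1+M_t^2+Q_{t-1}^2).$$

For the first term of (7), equations (3) and (4) give

$$\varphi_t\,\mathbb E_t\langle v_t-p_t,u_t\rangle\le\varphi_t\Big(2G^2-\frac\kappa2\|\lambda_t\|-\lambda_t^\top c_t\Big)+G^2\delta\,\mathbb E_tQ_t+GM_t .$$

Adding Lemma 3, we obtain for $t<\sigma$

$$\begin{aligned}\frac{\mathbb E_tW_{t+1}-W_t}\iota\le{}&-\frac\nu2M_t^2+GM_t+\Big(\frac1\varepsilon-\varphi_t\Big)\lambda_t^\top c_t+\varphi_t\Big(2G^2-\frac\kappa2\|\lambda_t\|\Big)\\&+3G^2(1+\|\lambda_t\|^2)+C\bar\delta(1+M_t^2+Q_{t-1}^2).\end{aligned}\tag{8}$$

**Absorbing the violation.** The identity $g_i=2[g_i]_+-|g_i|$ gives $\lambda_t^\top c_t\le2\|\lambda_t\|V(x_t)-S_t$. Also $V_0\le G$ and $2G(1-\psi_t)q^t=\frac\kappa2\psi_t$. Thus (1) and (6) yield

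$$\Big(\frac1\varepsilon-\varphi_t\Big)\lambda_t^\top c_t\le\frac{\kappa\psi_t}{2\varepsilon}\|\lambda_t\|+2b_t\|\lambda_t\|-\frac{\gamma S_t}\varepsilon .$$

The first term on the right cancels the $\psi_t$ part of $-\frac\kappa2\varphi_t\|\lambda_t\|$ in (8). The other part equals $-(3G^2+15)\|\lambda_t\|^2$. Next use

$$2b_t\|\lambda_t\|\le\tfrac1{12}b_t^2+12\|\lambda_t\|^2,\qquad2G^2B\|\lambda_t\|\le\|\lambda_t\|^2+C,\qquad GM_t\le\tfrac\nu8M_t^2+C .$$

For $\bar\delta\le1$, the right side of (8) is then at most

$$-\frac{3\nu}8M_t^2-2\|\lambda_t\|^2+\frac{b_t^2}{12}-\frac{\gamma S_t}\varepsilon+\frac{2G^2\psi_t}\varepsilon+C+C\bar\delta(M_t^2+Q_{t-1}^2).$$

**Summation.** The event $\{t<\sigma\}$ belongs to $\mathcal F_t$, and $M_t$ and $\lambda_t$ are bounded on it. We may therefore sum over $t<\sigma$ and take expectations. Note that $W_0\le G$ and $\mathsf{Av}[\psi/\varepsilon]\le aA/(1-q)\le2A$. Lemma 2 and (2) give

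$$\mathbb EW_\sigma+\mathsf{Av}\Big[\Big(\frac{3\nu}8-C\bar\delta\Big)M^2+\|\lambda\|^2+\frac{\gamma S}\varepsilon\Big]\le C .$$

Choose $\delta_0$ so that $C\delta_0\le\nu/8$. Since $x_{\sigma-1}\in X$, all terms of $H_\sigma$ are nonnegative, and

$$|\Gamma_\sigma|\le\eta GM_\sigma\le\frac{\eta\nu}4M_\sigma^2+\frac{G^2}\nu\le\frac12H_\sigma+C .$$

Hence $\mathbb EH_\sigma+\mathsf{Av}[M^2+\|\lambda\|^2+S/\varepsilon]\le C$. The bounds on $Q$ and $b$ follow from (2) and Lemma 2. Finally, Markov's inequality gives

$$\mathbb P(\sigma<N)\le\frac{2\varepsilon\,\mathbb EH_\sigma+\mathbb E\|Z_\sigma\|^2}{\rho^2}\le\frac{C\varepsilon}{\rho^2}.\qquad∎$$

**Proof of Theorem 4.** In Theorems 1 and 2, we have $\bar\delta\le\delta_0$. Take $\rho=\min\{\rho_0,s/(4G)\}$. On the event $\{\sigma=N\}$, the claimed inequality follows from (1). Proposition 2 bounds the probability of the complement by $C\varepsilon/s^2$. ∎

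### B.4 Proofs of Theorems 1 and 2

Take $\rho=\rho_0$. Proposition 2, inequality (1) and $1/(1-q)\le2\varepsilon N$ give

$$\mathbb E(N-\sigma)+\mathbb E\sum_{t<\sigma}\big(V(x_t)+S_t\big)\le C\varepsilon N .\tag{9}$$

**Blocks.** Let $U$ be uniform on $[0,1)$ and independent of the run. Put

$$T_t=U+2\varepsilon^2\sum_{s\le t}(1+M_s).$$

Call $t<\sigma$ a *cut* if $t=0$ or $\lfloor T_t\rfloor>\lfloor T_{t-1}\rfloor$. The cuts divide $\{0,\dots,\sigma-1\}$ into blocks $I=\{i,\dots,j-1\}$, each beginning at a cut.

For $t\in I$, define $\bar\lambda_t=|I|^{-1}\sum_{s\in I}\lambda_s$. For $t\ge\sigma$, put $\bar\lambda_t=0$. Jensen's inequality and Proposition 2 give $\mathbb E\sum_{t<N}\|\bar\lambda_t\|^2\le CN$.

Given the run, an index $t\ge1$ is a cut with probability at most $2\varepsilon^2(1+M_t)$. Therefore

$$\mathbb E\sum_{\text{cuts }t}(1+M_t)\le1+2\varepsilon^2\,\mathbb E\sum_{t<\sigma}(1+M_t)^2\le C\varepsilon^2N .\tag{10}$$

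Every block satisfies $2\varepsilon^2\sum_{i<s<j}(1+M_s)<1$. Hence $|I|\le\varepsilon^{-2}$ and $\sum_{i<s<j}\|\Delta_s\|\le\delta/2$.

Call a block *good* if it is not the last one and $2\varepsilon^2M_i\le1$. Then $\|\Delta_i\|\le\delta/2$, so

$$x_s,\,w_s\in\mathbb B(x_t,\delta)\qquad\text{for all }s,t\in I.\tag{11}$$

At most $1+2\varepsilon^2\sum_{\text{cuts }t}M_t$ blocks are not good. By (10), their expected total length is at most $\varepsilon^{-2}+C\varepsilon^2N\le C\varepsilon N$.

**Lemma 5.** $\ \mathbb E\sum_{I\text{ good}}\big\|\sum_{s\in I}\bar v_s\big\|\le C\varepsilon N$.

*Proof.* The momentum update gives $v_s=p_s+(p_{s+1}-p_s)/\varepsilon^2$. Summing over a block and using (3),

$$\Big\|\sum_{s\in I}\bar v_s\Big\|\le\frac{M_i+M_j}\varepsilon+\sum_{s\in I}(\varepsilon M_s+G\eta Q_s)+\Big\|\sum_{s\in I}\varsigma_s\Big\| .$$

For a good block, both $i$ and $j$ are cuts. The first term therefore contributes at most $C\varepsilon N$ in expectation, by (10). So does the second, by Proposition 2.

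Whether $s$ lies in the $k$-th block is determined by $\mathcal F_s$ and $U$. Orthogonality of martingale differences gives

$$\mathbb E\sum_I\Big\|\sum_{s\in I}\varsigma_s\Big\|^2=\mathbb E\sum_{s<\sigma}\|\varsigma_s\|^2\le CN .$$

By (10), the expected number of blocks is at most $C\varepsilon^2N$. Cauchy–Schwarz now bounds the contribution of the third term by $C\varepsilon N$. ∎

The residuals are truncated at $1$, so the indices outside good blocks contribute at most $C\varepsilon N$ in expectation. It remains to bound the residuals on good blocks. For such a block, write $\bar v_I=|I|^{-1}\sum_{s\in I}\bar v_s$.

**Proof of Theorem 1.** Let $t\in I$. By (11) and $\lambda_s\ge0$,

$$\bar v_I\in\partial_\delta f(x_t)+\sum_k\bar\lambda_{t,k}\,\partial_\delta g_k(x_t),\qquad\sum_k\bar\lambda_{t,k}\min_{\mathbb B(x_t,\delta)}|g_k|\le\frac1{|I|}\sum_{s\in I}S_s .$$

Hence

$$\sum_{t\in I}R_\delta(x_t,\bar\lambda_t)\le\Big\|\sum_{s\in I}\bar v_s\Big\|+\sum_{s\in I}\big(V(x_s)+S_s\big).$$

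Lemma 5 and (9) complete the proof. ∎

**Proof of Theorem 2.** (i) Let $t\in I$. By (11), the vector

$$\frac1{|I|}\sum_{s\in I}\big(\nabla f(w_s)+\nabla c(w_s)^\top\lambda_t\big)$$

belongs to $\partial_\delta[\mathcal L(\cdot,\lambda_t)](x_t)$. By (2), it differs from $\bar v_I$ by at most $G\eta\sum_{s\in I}Q_s$. Since $|I|\eta\le\delta/\varepsilon\le\varepsilon$, these errors sum over all $t$ to at most $G\varepsilon\sum_{s<\sigma}Q_s$. Now apply Proposition 2, Lemma 5 and (9).

(ii) For $t\in I$, smoothness and (11) give

$$\|\nabla_x\mathcal L(x_t,\bar\lambda_t)-\bar v_I\|\le\frac{G\delta}{|I|}\sum_{s\in I}(1+\|\lambda_s\|),\qquad S(x_t,\bar\lambda_t)\le\frac1{|I|}\sum_{s\in I}\big(S_s+G\delta\|\lambda_s\|\big).$$

Since $\delta\le\varepsilon$, the same three results complete the proof. ∎

### B.5 Proof of Theorem 3

We keep the notation of B.1, with $\rho=\rho_0$, $\nu=1$, $\bar\delta=\delta$ and $Z_t=0$. Put $p_0=0$ and $p_t=\nabla_x\mathcal L(x_{t-1},\lambda_t)$ for $t\ge1$, so that $\Delta_t=-\eta p_t$. Drop the kinetic term from $H_t$.

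Lemma 1 used the kinetic term only to bound $\|\Delta_t\|$. Here $\|\Delta_t\|\le\eta G(1+\|\lambda_t\|)\le2\delta G$, which is at most $\rho_0$ once $\delta_0\le\rho_0/(2G)$. Thus Lemmas 1 and 2 and the bounds (2) still hold.

For $t<\sigma$, the gradient of $\mathcal L(\cdot,\lambda_t)$ is $(2G/\varepsilon)$-Lipschitz on $X^+$. Therefore

$$f(x_t)-f(x_{t-1})+\lambda_t^\top(c_t-c_{t-1})\le-\iota(1-G\delta)M_t^2 .$$

Combining this with the bound on $\|\lambda_{t+1}\|^2$ from the proof of Lemma 3 gives

$$\frac{H_{t+1}-H_t}\iota\le-M_t^2+\frac{\lambda_t^\top c_t}\varepsilon+C\delta(1+M_t^2).\tag{12}$$

If $\lambda_t\ne0$, apply Assumption 2 with $x=x_t$, $w=x_{t-1}$ and $e=\lambda_t/\|\lambda_t\|$. We have $\nabla c(x_{t-1})^\top\lambda_t=p_t-\nabla f(x_{t-1})$ and $\|c_t-c_{t-1}\|\le\kappa/4$. It follows that

$$0\le G^2+G\varepsilon M_t-\lambda_t^\top c_t-\frac\kappa2\|\lambda_t\| .$$

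This also holds when $\lambda_t=0$. Multiplying by $\varphi_t\le1/\varepsilon$ and adding (12) gives (8) with $W=H$. The rest of the proof of Proposition 2 applies unchanged, and so does (9).

Finally, for $1\le t<\sigma$,

$$\|\nabla_x\mathcal L(x_t,\lambda_t)\|\le\|p_t\|+\frac{2G}\varepsilon\|\Delta_t\|\le(1+2G\delta)\,\varepsilon M_t .$$

These terms sum to at most $C\varepsilon N$. The index $t=0$ contributes at most $1\le\varepsilon N$. ∎

### B.6 Proof of Theorem 5

**Part (i).** Take $r=\kappa=1$. Then $V_0=1$ and $X^+=\{|y|\le3\}$. Assumption 1 and the smoothness hypothesis hold with an absolute constant $G$.

For a unit vector $e=(e_g,e_h)\in K$, take $u=(-4\operatorname{sign}e_h,\,0)$. Then $e^\top(c(w)+\nabla c(w)u)\le-e_g-|e_h|\le-1$ on $X^+$, so Assumption 2 holds.

Since $|g|\ge1$ and $0\le\partial_zg\le1$, every $\lambda\in K$ satisfies

$$R_0^{\mathcal L}(x,\lambda)\ge|y|+|\tanh z|\ge\tanh\|x\| .$$

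The claim follows from Theorem 2(ii).

**Part (ii).** The notation in this part is independent of B.1–B.5. The coordinates $y_t$ and $z_t$ evolve separately. Put $\alpha=\eta_x(1-\beta)$ and $\eta=\eta_{\rm dual}$. Let $F$ be the number of far steps $t<N$. Step $0$ is far, so $F\ge1$.

*Case 1: $\omega\ge1$.* Let $\xi_t=\pm4$ be the noise at step $t$. Put $E_0=\emptyset$ and $E_t=\{\xi_{t-1}=-4,\ \xi_t=4\}$ for $t\ge1$. In both methods, the $z$-component of the gradient is

$$v_t=\tanh z_t+\Lambda_t\operatorname{sech}^2z_t,\qquad\Lambda_t\ge0 .$$

We have $-3<g<-1$. On $E_t$, this gives $\Lambda_t\ge\omega$ for sampled AL-GDA and $\Lambda_t\ge6\omega$ for stale PI. Since $v_t\ge-1$ always,

$$v_t\ge\tfrac34\mathbf 1_{E_t}-\tfrac18-2\cdot\mathbf 1\{t\text{ far}\}.$$

Let $\Xi=\max_{k\le N}|\sum_{t<k}(\mathbf 1_{E_t}-\frac14)|$. Applying Doob's inequality separately to the even and odd indices gives $\mathbb E\,\Xi\le C\sqrt N$. For every $k\le N$,

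$$\sum_{t<k}v_t\ge\frac k{16}-2F-\Xi .$$

If every step is far, then $F=N$. Otherwise, let $T\ge1$ be the last step before $N$ that is not far. Then

$$0<z_T-z_0=-\alpha\sum_{k=1}^T\beta^{T-k}\sum_{t<k}v_t .$$

The weights $\beta^{T-k}$ are nondecreasing in $k$, so the weighted mean of $k$ is at least $T/2$. Hence $T/32\le2F+\Xi$. Since $N\le T+F$, we obtain $N\le65F+32\,\Xi$ in either situation. Therefore

$$\mathbb EF\ge\max\Big\{1,\ \frac{N-C\sqrt N}{65}\Big\}\ge c_0N .$$

*Case 2: $\omega<1$.* Put $L=3-\omega>2$. In both methods, $y_{-1}=y_0=1$ and

$$y_{t+1}-(1+\beta)y_t+\beta y_{t-1}=-\alpha\Big(-Ly_t+\eta\sum_{s=0}^ty_s-k_0\Big).$$

Here $k_0=\eta$ for sampled AL-GDA and $k_0=\omega$ for stale PI, so $0<k_0<1$. The generating function is

$$\sum_{t\ge0}y_t\theta^{-t-1}=\frac{(\theta-1)(\theta-\beta)+\alpha k_0\theta}{P(\theta)},\qquad P(\theta)=(\theta-1)^2(\theta-\beta)+\alpha\theta\big(L(1-\theta)+\eta\theta\big).$$

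Since $P(0)\le0\le P(\beta)$, there is a root $\theta_1\in[0,\beta]$. For any such root, put $d_1=1-\theta_1$ and $d_2=\beta-\theta_1$, so that $0\le d_2<d_1$. The equation $P(\theta_1)=0$ gives $\alpha L\theta_1\le d_1d_2$. Hence

$$P'(\theta_1)\ge d_1^2+2d_1d_2-\alpha L\theta_1\ge d_1^2+d_1d_2>0 .$$

The root in $[0,\beta]$ is therefore simple and unique.

Because $0<\eta<L$, the polynomial $P$ is negative on $(-\infty,0)$ and positive on $(\beta,1]$. The other roots $\theta_2,\theta_3$ are thus either real and larger than $1$, or complex conjugates. Their product is $\beta/\theta_1\ge1$ if $\beta>0$, and $1+\alpha L$ if $\beta=0$. In all cases, $|\theta_2|,|\theta_3|\ge1$.

Partial fractions give $y_t=c_1\theta_1^t+\tilde y_t$, where $\tilde y$ satisfies the linear recurrence with characteristic roots $\theta_2,\theta_3$, and

$$0\le c_1=\frac{d_1d_2+\alpha k_0\theta_1}{P'(\theta_1)}\le\frac{\frac32d_1d_2}{d_1^2+d_1d_2}\le\frac34 .$$

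Every solution $\phi$ of that recurrence satisfies $\phi_0=(\theta_2^{-k}+\theta_3^{-k})\phi_k-(\theta_2\theta_3)^{-k}\phi_{2k}$. Consequently,

$$|\phi_0|\le2|\phi_k|+|\phi_{2k}| .\tag{13}$$

Fix $k\ge1$ and let $\mu=\max\{|y_k|,|y_{2k}|,|y_{3k}|\}$. The sequence $\phi_t=y_{t+k}-\theta_1^ky_t$ solves the recurrence. For it, (13) gives $|y_k-\theta_1^k|\le6\mu$, and so $\theta_1^k\le7\mu$. Applying (13) to $\tilde y$ now gives

$$\tfrac14\le|\tilde y_0|\le3\mu+3c_1\theta_1^k\le19\mu .$$

Hence $\mu\ge1/76$, and one of the steps $k,2k,3k$ is far. This also holds for $k=0$. There are at least $N/3$ values of $k\ge0$ with $3k<N$, and each step arises from at most three of them. Therefore $F\ge N/9$. ∎
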